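\documentclass[12pt]{article}
\usepackage[paper=a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{nosep}
\setlist[enumerate,1]{label={(\roman*)}}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{scheme}[theorem]{Scheme}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\Qbf}{\mathbf{Q}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\Rbf}{\mathbf{R}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\ubar}{\overline{u}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\sbar}{\overline{s}}
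\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\St}{\widetilde{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dth}{\,\mathrm{d}\theta}
\allowdisplaybreaks

\title{An explicit scheme for preserving QSR-dissipativity of minimal analytic systems with unknown storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time discretizations that reproduce the dissipation inequality of a nonlinear system usually evaluate a storage function, which is often unknown and need not be smooth.
We show that this information is not needed for real analytic control-affine systems with a quadratic supply rate that satisfy an accessibility and an observability condition.
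For such systems, we construct explicit schemes of arbitrary order that use only the system equations and the supply rate.
For bounded states and inputs and small stepsizes, they satisfy the time-discrete dissipation inequality exactly and for all storage functions at once, including discontinuous ones.
Their parameters depend on the system, and in general we only prove that suitable values exist.
Conversely, in state dimension at least two, both conditions are necessary if schemes with finitely many evaluations per step are to preserve all local storage functions, for every nondegenerate supply rate and in all analytic coordinates.
\end{abstract}
{\small
\noindent\textbf{Keywords:} dissipative systems, structure-preservation, explicit time discretization, accessibility, zero-state observability\\
\textbf{AMS subject classifications:} 37M15, 65L06, 93B05, 93B07, 93C10}

\section{Introduction}

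A dissipation inequality bounds the growth of a storage function by the supply that a system receives through its inputs and outputs~\cite{willems72}.
Quadratic supply rates, which define the class of QSR-dissipative systems, cover passivity and finite $L^2$-gain and lead to stability results for nonlinear systems~\cite{hill76}.
Under time discretization, such inequalities generally survive only up to an error term, cf.~\cite{laila02}.
They can be retained exactly by averaging the output along the exact flow, see~\cite{monaco11} for passive systems, but this flow is rarely available.

Structure-preserving integrators remove the error term by building the storage function into the scheme.
This is the case for discrete gradient methods~\cite{gonzalez96,mclachlan99,celledoni17,breiten25,lautwein26}, for Petrov--Galerkin methods~\cite{giesselmann25,andrews24}, and for projection and relaxation methods~\cite{grimm05,ranocha20}.
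Some methods do without this information for restricted classes of functions.
Gauss collocation covers quadratic storage functions~\cite{kotyczka19}, and strong stability preserving methods cover convex functionals that already decrease under the explicit Euler method~\cite{gottlieb01}.

Our starting point is the work of Karsai and Schulze~\cite{karsai26}, who obtain an exact time-discrete power balance for QSR-dissipative systems.
Their scheme is implicit and of second order.
It requires equal input and output dimensions, an invertibility condition, and a nonvanishing discrete gradient of a known, differentiable storage function.
Knowing such a function amounts to having solved a Hamilton--Jacobi inequality.
Indeed, they report for a nonlinear optimal control problem that errors in the gradient of the value function impair convergence.

In this paper we ask for which systems the storage function is needed at all.
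For analytic systems, the answer is given by two classical conditions, accessibility and zero-state observability.
Under these conditions, the numerical error can be attributed to the input: we arrange that every computed step is joined by an exact trajectory that receives no more than the time-discrete supply.
Every storage function then satisfies the time-discrete inequality by definition.
Our contributions are the following.
\begin{itemize}
\item We construct an explicit scheme of any even order, cf.~Scheme~\ref{scheme} and Theorem~\ref{thm:order}.
Under Assumptions~\ref{as:analytic} and~\ref{as:minimal}, with suitable parameters, bounded data and small stepsizes, it preserves all storage functions with one common stepsize bound, cf.~Theorem~\ref{thm:main}.
The input and output dimensions and the signature of the supply rate are arbitrary, and nothing is assumed about the regularity or the critical points of the storage functions.
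\item The number of stages is finite in every step, but it may grow near equilibria.
We show that a fixed explicit Runge--Kutta method suffices if the supply rate is nondegenerate, the system vector fields have no common zero, and the linearizations at equilibria with zero output are controllable and observable, cf.~Theorem~\ref{thm:fixed}.
\item For state dimension at least two, we prove a converse.
If either condition fails, then there is a nondegenerate supply rate for which every countable family of consistent schemes with finitely many evaluations per step fails in some analytic coordinates, each scheme violating the inequality of a local storage function, cf.~Theorem~\ref{thm:converse}.
\end{itemize}

Several ingredients are known.
Creating a dissipation margin by feedback and feedthrough is classical~\cite{sepulchre97}, and so is the explicit iteration of collocation methods~\cite{houwen90}.
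Inputs that make the linearization controllable for all initial states were introduced by Sontag~\cite{sontag92} and Coron~\cite{coron92}, see also Sussmann's universal inputs~\cite{sussmann79}.
We prove a variant for step functions that is uniform in the stepsize and the amplitude.
The robustness of exact reachability under sampling of the control is studied in~\cite{bourdin20}, and our converse uses a resisting oracle as in~\cite{nemirovsky83}.
To our knowledge, these ideas have not been used to preserve unknown storage functions exactly.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:discretization} contains the scheme and its analysis.
The converse is proved in Section~\ref{sec:necessity}, and Section~\ref{sec:examples} gives examples.
Appendix~\ref{app} states the tools we use from the literature and constructs the universal inputs.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ for the $L^2$-norm and the supremum norm on $[0,1]$.
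An integer $\nu\geq1$ is fixed throughout.
The space of $\RR^m$-valued polynomials on $[0,1]$ of degree less than $\nu$ is $\PP^m$, and $\Pcal$ is the $L^2$-orthogonal projection onto such polynomials.
Piecewise continuous functions have finitely many discontinuities, all with one-sided limits.

\section{Problem setting}\label{sec:setting}

\subsection{Dynamical systems}

We study systems
\begin{equation}\label{eq:system}
\begin{aligned}
\dot z &= F(z,u) := f(z)+g(z)u,\\
y &= Y(z,u) := h(z)+k(z)u
\end{aligned}
\end{equation}
with $z(t)\in\RR^n$, $u(t)\in\RR^m$ and $y(t)\in\RR^p$, and we set $G(z):=[\,f(z)\ \ g(z)\,]\in\RR^{n,1+m}$.
A \emph{trajectory} is a solution $(z,u,y)$ of~\eqref{eq:system} on a compact interval of positive length with piecewise continuous~$u$.
The following assumption is in force in the whole paper.

\begin{assumption}\label{as:analytic}
The functions $f$, $g$, $h$ and $k$ are real analytic on $\RR^n$.
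\end{assumption}

\subsection{Dissipativity}

The supply rate is
\begin{equation*}
s(u,y)=y\tp\Qbf y+2y\tp\Sbf u+u\tp\Rbf u
\end{equation*}
with $\Qbf=\Qbf\tp\in\RR^{p,p}$, $\Sbf\in\RR^{p,m}$ and $\Rbf=\Rbf\tp\in\RR^{m,m}$.
We call it \emph{nondegenerate} if the matrix $\left[\begin{smallmatrix}\Qbf&\Sbf\\ \Sbf\tp&\Rbf\end{smallmatrix}\right]$ is invertible.
This holds for $y\tp u$ and for $|u|^2-|y|^2$.

\begin{definition}[storage function, cf.~\cite{willems72}]
Let $U\subseteq\RR^n$ be open.
A function $\ham\colon U\to\RR$ is a \emph{storage function on $U$} if
\begin{equation}\label{eq:dissipation}
\ham(z(t_1))-\ham(z(t_0))\leq\int_{t_0}^{t_1}s(u,y)\dt
\end{equation}
for all trajectories on $[t_0,t_1]$ whose state stays in $U$.
The system is \emph{dissipative} if it has a nonnegative storage function on $\RR^n$.
\end{definition}

We require neither a sign nor any regularity of a storage function.
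Allowing only continuous inputs leads to the same notion, since~\eqref{eq:dissipation} can be summed over the intervals of continuity.

Set $\sigma(z,u):=s(u,Y(z,u))$ and
\begin{align*}
b(z,u)&:=\Qbf Y(z,u)+\Sbf u,\\
a(z,u)&:=\Sbf\tp Y(z,u)+\Rbf u+k(z)\tp b(z,u),\\
\Wbf(z)&:=\Rbf+k(z)\tp\Sbf+\Sbf\tp k(z)+k(z)\tp\Qbf k(z).
\end{align*}
The functions $a$ and $b$ are affine in $u$.
They describe how the supply reacts to a change $w$ of the input or the output:
\begin{equation}\label{eq:expansion}
\begin{aligned}
\sigma(z,u+w)&=\sigma(z,u)+2a(z,u)\tp w+w\tp\Wbf(z)w,\\
s(u,Y(z,u)+w)&=\sigma(z,u)+2b(z,u)\tp w+w\tp\Qbf w.
\end{aligned}
\end{equation}

\subsection{Minimal systems}

We call~\eqref{eq:system} \emph{minimal} for the supply rate $s$ if it satisfies the next assumption.

\begin{assumption}\label{as:minimal}
\leavevmode
\begin{enumerate}
\item[(A)] At every $z\in\RR^n$ with $G(z)\neq0$, the columns of $G$ and their iterated Lie brackets span $\RR^n$.
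\item[(O)] Every trajectory with $a(z,u)\equiv0$ and $b(z,u)\equiv0$ has constant state.
\end{enumerate}
\end{assumption}

Condition~(A) is the accessibility rank condition, imposed only at states that can move.
For a nondegenerate supply rate, $a=b=0$ is equivalent to $u=0$ and $y=0$.
In that case (O) does not depend on $s$ and reads as follows.
\begin{enumerate}
\item[(Z)] Every trajectory with $u\equiv0$ and $y\equiv0$ has constant state.
\end{enumerate}
This is a weak form of the zero-state observability used in~\cite{hill76}, since any number of equilibria with zero output is allowed.

\section{Time discretization}\label{sec:discretization}

Let $0=t_0<\dots<t_q=T$ and $\tau_i:=t_{i+1}-t_i$.
On the $i$-th step, the time-discrete input and output are polynomials $\ubar_i\in\PP^m$ and $\ybar_i\in\PP^p$ in the local time $\theta=(t-t_i)/\tau_i$.
We aim at the \emph{discrete dissipation inequality}
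\begin{equation}\label{eq:discrete}
\ham(z_{i+1})-\ham(z_i)\leq\tau_i\,\sbar(\ubar_i,\ybar_i),
\qquad
\sbar(u,y):=\int_0^1 s(u(\theta),y(\theta))\dth.
\end{equation}
By Gauss quadrature, $\sbar(\ubar_i,\ybar_i)$ is a convex combination of $\nu$ samples of the supply rate.
For $\nu=1$, it is the discrete supply $s(\ubar_i,\ybar_i)$ of~\cite{karsai26}.

It suffices to describe one step $(z_0,\ubar,\tau)\mapsto(z_1,\ybar)$.
We fix a closed ball $\Kcal\subset\RR^n$ and a bound $\mu>0$, and we consider
\begin{equation*}
z_0\in\Kcal,\qquad \ubar\in\Ucal:=\{w\in\PP^m\mid\norm{w}_2\leq\mu\}.
\end{equation*}
The positive constants $c$ and $C$ may change from line to line.
They, and the meaning of ``small $\tau$'', may depend on the system, on $s$, $\nu$, $\Kcal$, $\mu$, and on the parameters $\omega$ and $M$ introduced below.
They never depend on $z_0$, $\ubar$, $\tau$, the number $J$ of sweeps, or a storage function.
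We measure the size of the data by
\begin{equation*}
r:=|f(z_0)|+|h(z_0)|+\norm{\ubar}_2\leq C.
\end{equation*}

\subsection{Damping at the ports}

Set $\eta:=\tau^{2\nu}$.
In view of~\eqref{eq:expansion}, subtracting $\eta a$ from the input lowers the supply that the system receives, and adding $\eta b$ to the output raises the supply that we report.
For a piecewise continuous perturbation $v=(v^{(0)},v^{(1)})\colon[0,1]\to\RR\times\RR^m$, define
\begin{align*}
V_v(\theta,x)&:=F\big(x,\ubar(\theta)-\eta a(x,\ubar(\theta))\big)+G(x)v(\theta),\\
\Yt(\theta,x)&:=Y(x,\ubar(\theta))+\eta b(x,\ubar(\theta)),
\end{align*}
and let $x_v$ solve
\begin{equation}\label{eq:auxiliary}
x'=\tau V_v(\theta,x),\qquad x(0)=z_0.
\end{equation}
We write $x_\circ$ for the solution with $v=0$.
For $\norm{v}_\infty\leq\frac12$ and small $\tau$, the solution exists on $[0,1]$ and satisfies $\norm{x_v-z_0}_\infty\leq C\tau$.
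After the change of time $t=\tau\int_0^\theta(1+v^{(0)})$, it is an exact trajectory of~\eqref{eq:system} with the input
\begin{equation}\label{eq:true-input}
u_v:=\frac{\ubar-\eta a(x_v,\ubar)+v^{(1)}}{1+v^{(0)}}.
\end{equation}
This trajectory receives the supply $\tau\Sigma(v)$, whereas the modified output accounts for $\tau\St(v)$, where
\begin{equation*}
\Sigma(v):=\int_0^1(1+v^{(0)})\,\sigma(x_v,u_v)\dth,
\qquad
\St(v):=\sbar\big(\ubar,\Yt(\cdot,x_v)\big).
\end{equation*}
The gap between the two is governed by
\begin{equation*}
\Acal:=\norm{a(x_\circ,\ubar)}_2^2+\norm{b(x_\circ,\ubar)}_2^2.
\end{equation*}

\begin{lemma}[supply margin]\label{lem:margin}
For small $\tau$, we have $\Acal\leq Cr^2$ and $\St(0)-\Sigma(0)\geq\eta\Acal$.
Moreover, for $\norm{v}_\infty\leq\frac12$,
\begin{equation*}
|\Sigma(v)-\Sigma(0)|+|\St(v)-\St(0)|\leq C(r+\norm{v}_\infty)\norm{v}_\infty.
\end{equation*}
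\end{lemma}

\begin{proof}
By~\eqref{eq:expansion}, with all functions evaluated along $(x_\circ,\ubar)$,
\begin{equation*}
\St(0)-\Sigma(0)=2\eta\Acal+\eta^2\int_0^1\big(b\tp\Qbf b-a\tp\Wbf a\big)\dth\geq\eta\Acal
\end{equation*}
for small $\tau$.
Since $\norm{\ubar}_\infty\leq C\norm{\ubar}_2$, we have $|V_0(\theta,z_0)|\leq Cr$, and Gr\"onwall's lemma gives $\norm{x_\circ-z_0}_\infty\leq C\tau r$.
Hence $h(x_\circ)$, $a$, $b$ and all inputs and outputs in $\Sigma(0)$ and $\St(0)$ are bounded by $Cr$.
Similarly, $\norm{x_v-x_\circ}_\infty\leq C\tau\norm{v}_\infty$, so that these inputs and outputs change by at most $C\norm{v}_\infty$ when $0$ is replaced by $v$.
The last claim follows because $s$ is a quadratic form.
\end{proof}

\subsection{Proposed discretization scheme}

We would like to spend the margin $\eta\Acal$ on a perturbation $v$ that steers~\eqref{eq:auxiliary} exactly to the computed state.
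However, $x_\circ(1)$ may lie on the boundary of the reachable set.
We therefore add a small fixed signal, the \emph{dither}, before integrating.
Let $\Omega_K$ be the set of functions $\omega\colon[0,1]\to\RR^{1+m}$ with $\norm{\omega}_\infty<1$ that are constant on each of $K$ subintervals of equal length.
We identify it with an open subset of $\RR^{(1+m)K}$.

\begin{scheme}[explicit method for QSR-dissipative systems]\label{scheme}
Choose $K\in\NN$, $\omega\in\Omega_K$, an even integer $M\geq2\nu$, and a unit eigenvector $e$ for the largest eigenvalue of~$\Qbf$.
Given $(z_0,\ubar,\tau)$ and a number of sweeps $J\geq2\nu$, proceed as follows.
\begin{enumerate}
\item Set $\alpha:=\rho^M$, where
\begin{equation*}
\rho:=\tau\Big(\norm{F(z_0,\ubar)}_2^2+|g(z_0)|^2\big(\norm{a(z_0,\ubar)}_2^2+\norm{b(z_0,\ubar)}_2^2\big)\Big)^{1/2}.
\end{equation*}
\item Let $\Ical$ denote piecewise polynomial interpolation at $J\nu$ Gauss nodes in each of the $K$ subintervals.
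Starting from $x^0:=z_0$, compute
\begin{equation}\label{eq:sweeps}
x^{j+1}(\theta):=z_0+\tau\int_0^\theta\Ical\big[V_{\alpha\omega}(\cdot,x^j)\big],\qquad j=0,\dots,J-1,
\end{equation}
and set $z_1:=x^J(1)$ and $\widehat y:=\Ical[\Yt(\cdot,x^J)]$.
\item Set $\ybar:=\Pcal\widehat y+\beta e$, where $\beta\in\RR$ has smallest modulus subject to
\begin{equation}\label{eq:output}
\sbar(\ubar,\Pcal\widehat y+\beta e)\geq\sbar(\ubar,\widehat y).
\end{equation}
If there are two such numbers, take the positive one.
\end{enumerate}
\end{scheme}

The recursion~\eqref{eq:sweeps} is an explicit Runge--Kutta method with $KJ^2\nu$ stages for~\eqref{eq:auxiliary}.
To see that $\beta$ exists, put $w:=\widehat y-\Pcal\widehat y$.
By orthogonality,
\begin{equation*}
\Delta:=\sbar(\ubar,\widehat y)-\sbar(\ubar,\Pcal\widehat y)=\int_0^1w\tp\Qbf w\dth.
\end{equation*}
If $\Delta\leq0$, which is always the case for $\Qbf\preceq0$, then $\beta=0$.
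Otherwise, the largest eigenvalue $\lambda$ of $\Qbf$ is positive, and the two values $\beta=\pm\sqrt{\Delta/\lambda}$ give equality in~\eqref{eq:output} on average.
Thus $\beta$ exists, is a root of a scalar quadratic equation, and satisfies
\begin{equation}\label{eq:beta}
|\beta|\leq\norm{\widehat y-\Pcal\widehat y}_2.
\end{equation}
We also note that $\rho\leq C\tau r$, so that $\alpha\leq\rho\leq1$ for small $\tau$.

\begin{lemma}[error of the sweeps]\label{lem:sweeps}
There is a constant $C_0$ such that, for small $\tau$ and all~$J$,
\begin{equation*}
\norm{x^J-x_{\alpha\omega}}_\infty\leq\tau\eps,
\qquad
\norm{\widehat y-\Yt(\cdot,x_{\alpha\omega})}_2\leq\eps,
\qquad
\eps:=C_0(C_0\tau)^Jr.
\end{equation*}
\end{lemma}

\begin{proof}
Gauss quadrature has positive weights and is exact for $|\Ical\phi|^2$, so that $\norm{\Ical\phi}_2\leq\norm{\phi}_\infty$ for all $J$.
Write $V:=V_{\alpha\omega}$ and keep $\eta$ and $\alpha$ fixed.
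By analyticity, there are constants $\delta,\Lambda,C_1>0$ such that $V$ and $\Yt$ are holomorphic and $\Lambda$-Lipschitz in $x$ on the complex ball $|x-z_0|\leq\delta$, and bounded by $C_1r$ at $x=z_0$.
Choose a constant $\zeta_0>0$ with $\zeta_0\Lambda\leq\frac12$ and $2\zeta_0C_1r\leq\delta$.

For complex $|\zeta|\leq\zeta_0$, Picard iteration shows that the solution $\xi_\zeta$ of $\xi'=\zeta V(\theta,\xi)$, $\xi(0)=z_0$, is holomorphic in $\zeta$ and satisfies $\norm{\xi_\zeta-z_0}_\infty\leq2C_1|\zeta|r$.
Hence $V(\cdot,\xi_\zeta)$ and $\Yt(\cdot,\xi_\zeta)$ are bounded by $2C_1r$.
On each subinterval, $V$ and $\Yt$ are polynomials in $\theta$ of degree at most $\nu-1$.
By induction, the coefficient of $\zeta^j$ is a piecewise polynomial of degree at most $j\nu$ for $\xi_\zeta$, and of degree at most $j\nu+\nu-1$ for the two compositions.
So $\Ical$ reproduces the coefficients of the compositions for $j<J$.
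For $\zeta=\tau\leq\zeta_0/2$, Cauchy's estimates bound the remaining tails by $4C_1r(\tau/\zeta_0)^J$.
Since $\xi_\tau=x_{\alpha\omega}$, the interpolation errors of $V(\cdot,x_{\alpha\omega})$ and $\Yt(\cdot,x_{\alpha\omega})$ in $L^2$ are at most $d:=8C_1r(\tau/\zeta_0)^J$.

By induction, $\norm{x^j-z_0}_\infty\leq2C_1\tau r\leq\delta$.
The errors $E_j:=\norm{x^j-x_{\alpha\omega}}_\infty$ therefore satisfy $E_0\leq2C_1\tau r$ and $E_{j+1}\leq\tau\Lambda E_j+\tau d$.
This gives $E_J\leq2C_1\tau r(\tau\Lambda)^J+2\tau d$, and the output error is at most $\Lambda E_J+d$.
\end{proof}

The modifications in Scheme~\ref{scheme} are small enough to retain the order of the $\nu$-stage Gauss method.
Minimality is not needed for this.

\begin{theorem}[order]\label{thm:order}
Let $(z,u,y)$ be a trajectory on $[0,T]$ with $u\in C^{2\nu}$, $|u|\leq\mu$, and state in the interior of $\Kcal$.
Let $\ubar_i$ interpolate $\theta\mapsto u(t_i+\tau_i\theta)$ at the $\nu$ Gauss nodes, and apply Scheme~\ref{scheme} with $z_0=z(0)$, where $J\geq2\nu$ may vary from step to step.
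Then, as $\tau:=\max_i\tau_i\to0$,
\begin{equation*}
\max_i|z_i-z(t_i)|=O(\tau^{2\nu}),
\qquad
\max_i\norm{\ybar_i-y(t_i+\tau_i\,\cdot)}_\infty=O(\tau^\nu).
\end{equation*}
\end{theorem}

\begin{proof}
In this proof, constants may depend on the trajectory.
Let $\Psi_i$ be the exact flow of~\eqref{eq:system} across the $i$-th step for the input $\ubar_i$.
It has Lipschitz constant $1+C\tau_i$ on $\Kcal$.
Since $\eta$, $\alpha$ and $\eps$ are $O(\tau_i^{2\nu})$, Lemma~\ref{lem:sweeps} gives $z_{i+1}-\Psi_i(z_i)=O(\tau_i^{2\nu+1})$ as long as $z_i\in\Kcal$.

Regard $\ubar_i$ as a function of $t$.
Its derivatives are bounded, and $\ubar_i-u=O(\tau_i^\nu)$.
Linearizing~\eqref{eq:system} along $(z,u)$, with transition matrix $X$, we find
\begin{equation*}
\Psi_i(z(t_i))-z(t_{i+1})=\int_{t_i}^{t_{i+1}}X(t_{i+1},t)\,g(z(t))\,(\ubar_i-u)\dt+O(\tau_i^{2\nu+2}).
\end{equation*}
The integrand vanishes at the Gauss nodes and has bounded derivatives up to order $2\nu$, so the integral is $O(\tau_i^{2\nu+1})$.
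The discrete Gr\"onwall lemma yields the first estimate and, inductively, $z_i\in\Kcal$.
By Lemma~\ref{lem:sweeps}, $\widehat y_i$ then differs from the exact output by $O(\tau^\nu)$ in $L^2$.
The exact output differs from its projection by $O(\tau^\nu)$ uniformly.
The second estimate follows from~\eqref{eq:beta} and the equivalence of norms on $\PP^p$.
\end{proof}

\subsection{Discrete dissipation inequality}

Let $\Phi_v$ be the transition matrix of $\xi'=\tau\,\partial_xV_v(\theta,x_v)\xi$, and set
\begin{equation}\label{eq:gramian}
B_v(\theta):=\Phi_v(1,\theta)\,G(x_v(\theta)),
\qquad
\Gamma(v):=\int_0^1B_vB_v\tp\dth.
\end{equation}
The derivative of the endpoint map $v\mapsto x_v(1)$ is $w\mapsto\tau\int_0^1B_vw\dth$.
It is surjective if and only if the Gramian $\Gamma(v)$ is positive definite.
Let $\gamma\leq C$ denote the smallest eigenvalue of $\Gamma(\alpha\omega)$.

We call a step \emph{realizable} if there is a piecewise continuous $v$ with
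\begin{equation}\label{eq:realizable}
\norm{v}_\infty\leq\eta,\qquad x_v(1)=z_1,\qquad\Sigma(v)\leq\sbar(\ubar,\ybar).
\end{equation}

\begin{lemma}[realizable steps]\label{lem:realizable}
There is a constant $c_1>0$ such that, for small $\tau$, a step of Scheme~\ref{scheme} is realizable if $\rho=0$, or if $r>0$, $\gamma>0$ and
\begin{equation}\label{eq:criterion}
\eps\leq c_1\gamma^2,
\qquad
r\kappa\leq c_1\eta\Acal,
\qquad\text{where }\kappa:=\norm{\alpha\omega}_\infty+\eps/\gamma.
\end{equation}
\end{lemma}

\begin{proof}
If $\rho=0$, then $\alpha=0$, $F(z_0,\ubar)\equiv0$ and $g(z_0)a(z_0,\ubar)\equiv0$.
Hence $x_\circ$ and all iterates equal $z_0$, and $\ybar=\widehat y=\Yt(\cdot,z_0)$.
By Lemma~\ref{lem:margin}, $v=0$ satisfies~\eqref{eq:realizable}.

In the second case, consider $v(\lambda):=\alpha\omega+B_{\alpha\omega}\tp\lambda$ for $\lambda\in\RR^n$ and
\begin{equation*}
E(\lambda):=\tau^{-1}\big(x_{v(\lambda)}(1)-z_1\big).
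\end{equation*}
Lemma~\ref{lem:sweeps} gives $|E(0)|\leq\eps$.
Moreover, $DE(\lambda)=\int_0^1B_{v(\lambda)}B_{\alpha\omega}\tp\dth$, so that $|DE(\lambda)-\Gamma(\alpha\omega)|\leq C|\lambda|$ for $|\lambda|\leq c$ by Gr\"onwall's lemma.
For small $c_1$, the first condition in~\eqref{eq:criterion} implies that $\lambda\mapsto\lambda-\Gamma(\alpha\omega)^{-1}E(\lambda)$ has Lipschitz constant at most $\frac12$ on the ball $|\lambda|\leq2\eps/\gamma$ and maps this ball into itself.
Its fixed point yields a piecewise continuous $v$ with $x_v(1)=z_1$ and $\norm{v}_\infty\leq C\kappa$.

We have $\eps\leq C\kappa$.
The second condition and $\Acal\leq Cr^2$ give $\kappa\leq Cc_1\eta r$.
For small $c_1$, the numbers $\norm{v}_\infty$, $\norm{\alpha\omega}_\infty$ and $\eps$ are thus at most $\min\{\eta,r\}$.
Now~\eqref{eq:output} and Lemmas~\ref{lem:sweeps} and~\ref{lem:margin} imply
\begin{align*}
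\sbar(\ubar,\ybar)&\geq\sbar(\ubar,\widehat y)\geq\St(\alpha\omega)-Cr\eps\geq\St(0)-Cr\kappa\\
&\geq\Sigma(0)+\eta\Acal-Cr\kappa\geq\Sigma(v)+\eta\Acal-Cr\kappa.
\end{align*}
The last constant does not depend on $c_1$.
Decreasing $c_1$ once more, we obtain~\eqref{eq:realizable}.
\end{proof}

We can now prove the main result.

\begin{theorem}[discrete dissipation inequality]\label{thm:main}
Let Assumptions~\ref{as:analytic} and~\ref{as:minimal} hold, and fix $\nu$, $\Kcal$ and $\mu$.
For every sufficiently large power of two $K$, every $\omega\in\Omega_K$ outside a closed null set, and every sufficiently large even $M$, there are $N\in\NN$ and $C,\tau_0>0$ with the following property.
Let $z_0\in\Kcal$, $\ubar\in\Ucal$ and $0<\tau\leq\tau_0$, and apply Scheme~\ref{scheme} with any $J\geq2\nu$ such that
\begin{equation}\label{eq:J}
\rho=0\qquad\text{or}\qquad\tau^J\leq\rho^N.
\end{equation}
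\begin{enumerate}
\item There is a trajectory $(z,u,y)$ of~\eqref{eq:system} on an interval $[0,\tau']$ with
\begin{equation*}
z(0)=z_0,\qquad z(\tau')=z_1,\qquad\int_0^{\tau'}s(u,y)\dt\leq\tau\,\sbar(\ubar,\ybar).
\end{equation*}
It satisfies $|z(t)-z_0|\leq C\tau$, $|u(t)-\ubar(t/\tau')|\leq C\tau^{2\nu}$ and $|\tau'-\tau|\leq\tau^{2\nu+1}$.
\item Every storage function $\ham$ on an open set containing the closed ball of radius $C\tau$ about $z_0$ satisfies
\begin{equation*}
\ham(z_1)-\ham(z_0)\leq\tau\,\sbar(\ubar,\ybar).
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Statement~(ii) follows from~(i) and~\eqref{eq:dissipation}.
Statement~(i) holds for every realizable step, by the change of time leading to~\eqref{eq:true-input}.
It therefore suffices to verify~\eqref{eq:criterion} for $\rho>0$, in which case $r>0$.
We bound the margin and the Gramian from below by powers of $\rho$ and then choose $N$.

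Take $K$, $\omega$ and $\tau_1$ as in Lemma~\ref{lem:dither}.
Decrease $\tau_1$ so that $\rho\leq1$ on the compact set $\Dcal:=\Kcal\times\Ucal\times[0,\tau_1]$.

\paragraph{The margin}
The functions $\eta\Acal$ and $\rho^2$ of $(z_0,\ubar,\tau)$ are analytic near $\Dcal$.
We claim that $\eta\Acal=0$ implies $\rho=0$ on $\Dcal$.
This is clear for $\tau=0$.
For $\tau>0$, it follows from $\Acal=0$ that $a$ and $b$ vanish along $(x_\circ,\ubar)$.
Then $(x_\circ,\ubar)$ is a rescaled trajectory of~\eqref{eq:system}, and (O) gives $x_\circ\equiv z_0$.
Hence $F(z_0,\ubar)$, $a(z_0,\ubar)$ and $b(z_0,\ubar)$ vanish identically, and $\rho=0$.
The \L{}ojasiewicz inequality~(T4) from Appendix~\ref{app} provides $N_1\in\NN$ with
\begin{equation*}
\eta\Acal\geq c\rho^{N_1}\qquad\text{on }\Dcal.
\end{equation*}
Let $M\geq2\nu$ be any even integer with $M>N_1$.

\paragraph{The Gramian}
Since $M$ is even, $\det\Gamma(\rho^M\omega)$ is analytic near $\Dcal$.
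If $\rho>0$, then $\tau>0$, $G(z_0)\neq0$ and $\alpha\in(0,1]$, so this determinant is nonzero by Lemma~\ref{lem:dither}.
As $\Gamma$ is bounded, (T4) provides $N_2\in\NN$ with
\begin{equation*}
\gamma\geq c\det\Gamma(\rho^M\omega)\geq c\rho^{N_2}\qquad\text{on }\Dcal.
\end{equation*}

\paragraph{The number of sweeps}
Set $N:=2(M+2N_2)$.
For $C_0^2\tau\leq1$, condition~\eqref{eq:J} gives $\eps\leq C\tau^{J/2}\leq C\rho^{M+2N_2}$.
Consequently,
\begin{equation*}
\frac{\eps}{\gamma^2}\leq C\rho^M,
\qquad
\frac{r\kappa}{\eta\Acal}\leq C\rho^{M-N_1}.
\end{equation*}
Since $\rho\leq C\tau$, both quotients are at most $c_1$ for small $\tau$.
\end{proof}

Let us comment on this result.
First, the trajectories in~(i) can be concatenated.
As long as the iterates stay in $\Kcal$, they are exact samples of a single trajectory of~\eqref{eq:system}, however many steps are taken.
In particular, they respect every set that is forward invariant under all inputs.
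The perturbation $v$ and the Gramian appear only in the proof and are never computed.

Second, for $\rho>0$ the sweeps enter only through Lemma~\ref{lem:sweeps}.
Any solver for~\eqref{eq:auxiliary} with the same error bounds can take their place.

Third, the smallest $J$ allowed by~\eqref{eq:J} is $\max\{2\nu,\lceil N\log\rho/\log\tau\rceil\}$ for $\rho>0$.
It is bounded as long as $\rho$ exceeds a fixed power of $\tau$, but for fixed $\tau$ it grows logarithmically as $\rho\to0$.
The next theorem removes this growth under nondegeneracy conditions.
The scheme does not need to know where the equilibria are.

\begin{theorem}[fixed number of stages]\label{thm:fixed}
In the setting of Theorem~\ref{thm:main}, let $M\geq2\nu+2n$, let $s$ be nondegenerate, and let $G(z)\neq0$ for all $z\in\Kcal$.
Assume that at every $z_*\in\Kcal$ with $f(z_*)=0$ and $h(z_*)=0$, the triple
\begin{equation*}
(A_*,B_*,C_*):=\big(Df(z_*),\,g(z_*),\,Dh(z_*)\big)
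\end{equation*}
is controllable and observable.
Then, after decreasing $\tau_0$, the conclusions of Theorem~\ref{thm:main} hold without~\eqref{eq:J} for every $J\geq\max\{N(n+2),\,4\nu+8n\}$.
\end{theorem}

\begin{proof}
Since $s$ is nondegenerate, we have
\begin{equation}\label{eq:nondegenerate}
|a(x,u)|+|b(x,u)|\geq c\,(|h(x)|+|u|)
\end{equation}
for $x$ in a bounded neighborhood of $\Kcal$.
With $f$, $g$, $h$ evaluated at $z_0$, we use $|f|\leq\norm{F(z_0,\ubar)}_2+|g|\,\norm{\ubar}_2$ and the boundedness of $r$ and $|g|$ to obtain
\begin{equation*}
\rho/\tau\geq c\big(|f|+|g|(|h|+\norm{\ubar}_2)\big)\geq c\,(|f|+|g|)\,r\geq cr.
\end{equation*}
If $r\geq\tau^n$, then $\rho\geq\tau^{n+2}$ for small $\tau$, and~\eqref{eq:J} holds.
It also holds if $r=0$.
It remains to verify~\eqref{eq:criterion} for $0<r<\tau^n$.

By observability, the derivative of $z\mapsto(f(z),h(z))$ is injective at each of its zeros in $\Kcal$.
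Hence there are finitely many such zeros, and for small $\tau$ one of them satisfies $|z_0-z_*|\leq Cr$.
Since $\alpha\leq Cr$, both $x_\circ$ and $x_{\alpha\omega}$ stay within distance $Cr$ of $z_*$.

\paragraph{The margin}
Taylor expansion, the equivalence of norms on polynomials of degree less than $n$, and observability give
\begin{equation}\label{eq:kalman}
\norm{C_*\mathrm{e}^{\tau\theta A_*}\xi_0}_2\geq c\sum_{j=0}^{n-1}\tau^j|C_*A_*^j\xi_0|-C\tau^n|\xi_0|\geq c\tau^{n-1}|\xi_0|
\end{equation}
for all $\xi_0\in\RR^n$ and small $\tau$.
The function $\xi:=x_\circ-z_*$ satisfies $\xi'=\tau(A_*\xi+w)$, where
\begin{equation*}
\norm{w}_2+\norm{C_*\xi}_2+\norm{\ubar}_2\leq C(\Acal^{1/2}+r^2)
\end{equation*}
by~\eqref{eq:nondegenerate}.
Variation of constants and~\eqref{eq:kalman} yield the same bound for $\tau^{n-1}|\xi(0)|$.
As $r\leq C|\xi(0)|+\norm{\ubar}_2$, we get $\tau^{n-1}r\leq C(\Acal^{1/2}+r^2)$.
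The term $r^2\leq\tau^nr$ can be absorbed, and thus $\Acal\geq c\tau^{2n-2}r^2$.

\paragraph{The Gramian}
Along $x_{\alpha\omega}$ we have $\partial_xV_{\alpha\omega}=A_\eta+O(r)$ with $A_\eta:=A_*-\eta B_*\partial_za(z_*,0)$.
The last $m$ columns of $B_{\alpha\omega}(\theta)$ are therefore $\mathrm{e}^{\tau(1-\theta)A_\eta}B_*+O(r)$.
By controllability, \eqref{eq:kalman} holds with $(A_\eta\tp,B_*\tp)$ in place of $(A_*,C_*)$, uniformly for small~$\eta$.
Hence $\gamma^{1/2}\geq c\tau^{n-1}-Cr\geq c\tau^{n-1}$.

\paragraph{Conclusion}
We have $\alpha\leq C\tau^{2\nu+2n}r$ and $\eps\leq C\tau^{J/2}r\leq C\tau^{2\nu+4n}r$.
It follows that $\eps/\gamma^2\leq C\tau^{2\nu+4}$ and $r\kappa\leq C\tau^{2\nu+2n}r^2\leq C\tau^2\eta\Acal$.
So~\eqref{eq:criterion} holds for small $\tau$.
\end{proof}

\section{Necessity of minimality}\label{sec:necessity}

We now show that minimality is not an artifact of our construction.
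For this, we allow any method that obtains its information about the system from finitely many evaluations per step.

\begin{definition}[evaluation scheme]\label{def:evaluation}
An \emph{evaluation scheme} receives $(z_0,\ubar,\tau)$ and successively requests Taylor polynomials of $f$, $g$, $h$, $k$ at points and of finite orders of its choice.
It may stop and return $(z_1,\ybar)\in\RR^n\times\PP^p$.
Each action is an arbitrary function of $(z_0,\ubar,\tau)$ and the previous answers.

The scheme is \emph{admissible} for a system and a supply rate at $(z_0,\ubar)$ if
\begin{enumerate}
\item it stops for all small $\tau$, and $z_1=z_0+\tau\int_0^1F(z_0,\ubar)\dth+o(\tau)$ and $\ybar=O(1)$ as $\tau\to0$;
\item every storage function on a neighborhood of $z_0$ satisfies~\eqref{eq:discrete} for all sufficiently small $\tau$, where the bound on $\tau$ may depend on the storage function.
\end{enumerate}
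\end{definition}

An evaluation scheme could have the exact flow of one particular system built in.
We exclude this by asking that the coordinates play no role.
For an analytic diffeomorphism $\varphi$ of $\RR^n$, the \emph{system in the coordinates $\varphi$} has the data
\begin{equation*}
(D\varphi)^{-1}(f\circ\varphi),\qquad(D\varphi)^{-1}(g\circ\varphi),\qquad h\circ\varphi,\qquad k\circ\varphi.
\end{equation*}
Its storage functions are the functions $\ham\circ\varphi$.
We call a supply rate \emph{preservable} for~\eqref{eq:system} if there is a countable family of evaluation schemes such that, for every $\varphi$ and every $(z_0,\ubar)$, some member is admissible at $(z_0,\ubar)$ for the system in the coordinates~$\varphi$.
Allowing a family leaves room for system-dependent parameters like those of Scheme~\ref{scheme}.

\begin{lemma}[unfavorable coordinates]\label{lem:coordinates}
Let $Z\subset\RR^n$ have empty interior, and fix $(z_0,\ubar)$ and a countable family of evaluation schemes.
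There is an analytic diffeomorphism $\varphi$ with $\varphi(z_0)=z_0$ and the following property.
Whenever a member of the family, applied to the system in the coordinates $\varphi$ with $\tau\in\{\frac12,\frac13,\dots\}$, stops, its result satisfies $z_1=z_0$ or $\varphi(z_1)\notin Z$.
\end{lemma}

\begin{proof}
There are countably many runs, that is, pairs of a scheme and a stepsize.
List them in a sequence in which each occurs infinitely often.
We construct maps $\varphi_i$, finite sets $X_i$ and integers $d_i$, starting from $\varphi_0=\mathrm{id}$, $X_0=\{z_0\}$ and $d_0=1$.

In stage $i$, we advance the $i$-th run by one action.
If it has already stopped, nothing changes.
Otherwise the action names a point $x$, either in a request of order $d$, or as the result, in which case we put $d=0$.
If $x\in X_{i-1}$, set $\varphi_i:=\varphi_{i-1}$.
If not, set $\varphi_i:=\varphi_{i-1}+\chi w$ with
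\begin{equation*}
\chi(z):=\mathrm{e}^{-z\tp z}\prod_{x'\in X_{i-1}}\big((z-x')\tp(z-x')\big)^{d_{i-1}}.
\end{equation*}
Here $w\in\RR^n$ is chosen such that $\varphi_i(x)\notin Z$ and $|\chi w|+|D(\chi w)|\leq2^{-i-1}$ on the complex strip $|\operatorname{Im}z|\leq1$.
This is possible because $\chi(x)\neq0$ and $Z$ has empty interior.
The derivatives up to order $d_{i-1}$ on $X_{i-1}$ are unchanged.
Put $X_i:=X_{i-1}\cup\{x\}$ and $d_i:=\max\{d_{i-1},d+1\}$.
A request is answered with the data of the system in the coordinates $\varphi_i$.
This answer depends only on the derivatives of $\varphi_i$ at $x$ up to order $d+1$, which no later stage alters.

The limit $\varphi$ is analytic and satisfies $|D\varphi-I|\leq\frac12$, so it is a diffeomorphism of $\RR^n$.
All answers given are correct for the system in the coordinates $\varphi$, and hence the simulated runs are the true ones.
Finally, $\varphi$ fixes $z_0$ and maps every other point of $\bigcup_iX_i$ to the complement of $Z$.
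\end{proof}

\begin{theorem}[characterization]\label{thm:converse}
Let Assumption~\ref{as:analytic} hold and let $n\geq2$.
\begin{enumerate}
\item Every nondegenerate supply rate is preservable for~\eqref{eq:system} if and only if (A) and (Z) hold.
\item Let~\eqref{eq:system} be dissipative with respect to a nondegenerate supply rate $s$ with $\Qbf\preceq0$ and $\Wbf(z)\succ0$ for all $z$.
Then $s$ is preservable if and only if (A) and (Z) hold.
\end{enumerate}
\end{theorem}

Part~(ii) covers, in particular, systems without feedthrough that are dissipative with respect to an $L^2$-gain supply rate $\ell^2|u|^2-|y|^2$, $\ell>0$.

\begin{proof}
We prove sufficiency first and then treat the two conditions in turn.

\paragraph{Sufficiency}
Consider Scheme~\ref{scheme} for all $K$, $M$, $N$ and all $\omega$ with rational values, always with the smallest $J\geq2\nu$ satisfying~\eqref{eq:J}.
This is a countable family of evaluation schemes.
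Conditions~(A) and~(Z) do not depend on the coordinates, and the complement of a closed null set contains rational points.
Hence Theorem~\ref{thm:main}, Lemma~\ref{lem:sweeps} and~\eqref{eq:beta} provide an admissible member for every $\varphi$ and $(z_0,\ubar)$.

\paragraph{An obstruction}
Suppose that there are a point $z_0$, a constant $\ubar$ with $F(z_0,\ubar)\neq0$, a set $Z$ with empty interior, and a storage function $\ham$ near $z_0$, such that~\eqref{eq:discrete} forces $z_1\in Z$ whenever $\ybar$ is bounded and $\tau$ is small.
Then $s$ is not preservable.
Indeed, given a countable family, take $\varphi$ from Lemma~\ref{lem:coordinates}.
For small $\tau$, an admissible member would satisfy $z_1\neq z_0$ by Definition~\ref{def:evaluation}(i), and $\varphi(z_1)\in Z$ by Definition~\ref{def:evaluation}(ii) applied to $\ham\circ\varphi$.
This contradicts the lemma.

\paragraph{Necessity of (A)}
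Let $\ham_0\geq0$ be a storage function on $\RR^n$.
In~(ii) it exists by assumption, and in~(i) we take $s=|u|^2+|y|^2$ and $\ham_0=0$.
Suppose that (A) fails at $z_0$.
Since $G(z_0)\neq0$, there is a constant $\ubar$ with $F(z_0,\ubar)\neq0$.
By~(T2), the orbit $Z$ of $z_0$ has empty interior, and no trajectory enters or leaves it.
Hence
\begin{equation*}
\ham:=\ham_0+(\ham_0(z_0)+1)\,\mathbf{1}_{\RR^n\setminus Z}
\end{equation*}
is a storage function.
For $z_1\notin Z$ we have $\ham(z_1)-\ham(z_0)\geq1$, while the right-hand side of~\eqref{eq:discrete} is $O(\tau)$.
So the obstruction applies.

\paragraph{Necessity of (Z)}
Suppose that there is a trajectory with $u\equiv0$, $y\equiv0$ and nonconstant state.
Let $z_0$ be its state at an interior time, so that $f(z_0)\neq0$.
In~(i) we take $s=\ell^2|u|^2-|y|^2$ with $\ell>|k(z_0)|$.
In both cases, $\Qbf\preceq0$ and $\Wbf(z_0)\succ0$.

Choose local coordinates $(\zeta,\xi)\in\RR\times\RR^{n-1}$ centered at $z_0$ in which $f=\partial/\partial\zeta$.
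Then $h(\zeta,0)=0$ for small $|\zeta|$, so that $|h|\leq C|\xi|$ and
\begin{equation*}
\sigma(z,u)=h\tp\Qbf h+2h\tp(\Qbf k+\Sbf)u+u\tp\Wbf u\geq c|u|^2-C|\xi|^2
\end{equation*}
for $z$ near $z_0$ and all $u\in\RR^m$.
For large $\lambda$, consider $\ham:=\mathrm{e}^{-\lambda\zeta}|\xi|^2$ on the set $|\zeta|,|\xi|<1/\lambda$.
There, $|\nabla\ham|\leq C|\xi|$ with $C$ independent of $\lambda$.
Along trajectories in this set,
\begin{equation*}
\tfrac{\mathrm{d}}{\mathrm{d}t}\ham\leq-\lambda\mathrm{e}^{-1}|\xi|^2+C|\xi|\,|u|\leq\sigma(z,u)
\end{equation*}
if $\lambda$ is large enough.
Thus $\ham$ is a storage function near $z_0$.
For $\ubar=0$ we have $\sbar(0,\ybar)\leq0$, so~\eqref{eq:discrete} forces $z_1$ to lie on the curve $Z=\{\xi=0\}$.
Since $n\geq2$, this curve has empty interior, and the obstruction applies again.
\end{proof}

Lemma~\ref{lem:coordinates} also explains why we obtain an inequality rather than the exact power balance of~\cite{karsai26}.
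Suppose that~\eqref{eq:dissipation} holds with equality for $s=y\tp u$ and a nonconstant analytic $\ham$, and that $f(z_0)\neq0$.
For $\ubar=0$, an exact balance forces $z_1$ into a level set of $\ham$, which has empty interior.
No consistent evaluation scheme achieves this in all coordinates, even for a minimal system.

\section{Examples}\label{sec:examples}

For simple systems, Lemma~\ref{lem:realizable} gives explicit parameters.
We write $z^{(j)}$ for the entries of $z$.

\begin{example}[pendulum]
Consider
\begin{equation*}
\dot z^{(1)}=z^{(2)},\qquad\dot z^{(2)}=-\sin z^{(1)}-\lambda z^{(2)}+u,\qquad y=z^{(2)}
\end{equation*}
with $\lambda\geq0$ and $s=yu$, and let $\nu=1$.
Here $a=y/2$ and $b=u/2$.
The scheme therefore uses the friction coefficient $\lambda':=\lambda+\tau^2/2$ and adds $\tau^2\ubar/2$ to the output.
We take $K=1$ and $\omega=0$.
The second entry of $x_\circ$ is
\begin{equation*}
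z_0^{(2)}+\tau\theta\big(\ubar-\sin z_0^{(1)}-\lambda'z_0^{(2)}\big)+O(\tau^2r),
\end{equation*}
which gives $\Acal\geq c\tau^2r^2$.
The second column of $B_0(\theta)$ is
\begin{equation*}
\big(\tau(1-\theta),\ 1-\lambda'\tau(1-\theta)\big)\tp+O(\tau^2),
\end{equation*}
which gives $\gamma\geq c\tau^2$.
For $J=7$ we obtain $\eps/\gamma^2\leq C\tau^3$ and $r\kappa\leq C\tau^5r^2\leq C\tau\eta\Acal$.
Hence seven sweeps without dither yield an explicit second-order scheme that satisfies~\eqref{eq:discrete} on $\Kcal\times\Ucal$ for small $\tau$, including at the stable and the unstable equilibria.
\end{example}

The next example concerns the optimal control problem in~\cite{karsai26}.
There, the output is built from the gradient of the value function.
We keep the original output instead, so that the value function does not enter the system data.

\begin{example}[optimal control]
Let (A) and (Z) hold, and assume that the value function
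\begin{equation*}
\widehat\ham(z_0):=\inf_u\ \frac12\int_0^\infty|y|^2+|u|^2\dt
\end{equation*}
of~\eqref{eq:system} is finite everywhere.
By dynamic programming, $-\widehat\ham$ is a storage function for the nondegenerate supply rate $s=\frac12(|y|^2+|u|^2)$.
Under the conditions of Theorem~\ref{thm:main}, every sequence of steps in $\Kcal$ satisfies
\begin{equation*}
\widehat\ham(z_0)\leq\sum_{i=0}^{q-1}\frac{\tau_i}{2}\big(\norm{\ybar_i}_2^2+\norm{\ubar_i}_2^2\big)+\widehat\ham(z_q).
\end{equation*}
This Bellman inequality holds for the exact value function, which is never computed and need not be differentiable.
\end{example}

The last example has discontinuous storage functions and degenerate equilibria.

\begin{example}[discontinuous storage]
The system $\dot z^{(1)}=u$, $\dot z^{(2)}=(z^{(1)})^2$, $y=z^{(1)}$ satisfies~(Z).
It satisfies~(A) because $g$ and $[g,[g,f]]$ span $\RR^2$.
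For $s=yu$, the function $\frac12(z^{(1)})^2+\psi(z^{(2)})$ is a storage function for every nonincreasing $\psi$, continuous or not.
There is a line of equilibria, all with uncontrollable linearization, so Theorem~\ref{thm:fixed} does not apply near them.
Theorem~\ref{thm:main} does apply, in any analytic coordinates and with one stepsize bound for all~$\psi$.
\end{example}

\section{Concluding remarks}

For minimal analytic systems, an explicit scheme of arbitrary order preserves every QSR storage function without evaluating any, on bounded sets and for small stepsizes.
In state dimension at least two, minimality is also necessary in the sense of Theorem~\ref{thm:converse}.
The result depends on the system being open, since the ports supply both the dissipation margin and the means to absorb the numerical error.

Compared with discrete gradient methods, there is a price.
We obtain an inequality instead of a balance, and only below a stepsize bound.
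Moreover, the general proof gives no explicit values for $K$, $M$, $N$ and $\tau_0$, and we have not tested the efficiency of the scheme numerically.
Computable parameters for polynomial systems, the least possible number of stages, and systems of finite smoothness are natural next questions.

\appendix
\section{Analytic control systems: tools and universal dither}\label{app}

We use the following known results.
\begin{enumerate}[(T1)]
\item \emph{Krener's lemma}~\cite{krener74}, see also~\cite[Chapter~8]{agrachev04}.
Suppose that a family of smooth vector fields and its iterated brackets span $\RR^n$ at $z$.
Then for every $\delta>0$ there are members $X_1,\dots,X_n$ of the family such that the composition of flows $(t_1,\dots,t_n)\mapsto\mathrm{e}^{t_nX_n}\circ\dots\circ\mathrm{e}^{t_1X_1}(z)$ has rank $n$ at some point of $(0,\delta)^n$.
\item \emph{Orbit theorem}~\cite{nagano66}, see also~\cite[Chapter~5]{agrachev04}.
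The orbits of the analytic columns of $G$ partition $\RR^n$ into connected immersed submanifolds, whose tangent spaces are spanned by these columns and their iterated brackets.
In particular, every trajectory of~\eqref{eq:system} stays in one orbit, and an orbit of dimension less than $n$ has empty interior.
\item \emph{Frisch's theorem}~\cite[Th\'eor\`eme~I.9]{frisch67}.
The ring of germs of real analytic functions along a compact semianalytic subset of a Euclidean space is Noetherian.
\item \emph{\L{}ojasiewicz inequality}~\cite[Theorem~6.4]{bierstone88}.
Let $\phi$ and $\psi$ be analytic near a compact semianalytic set $\Dcal$, and let $\psi$ vanish at every zero of $\phi$ in $\Dcal$.
Then $|\phi|\geq c|\psi|^N$ on $\Dcal$ for some $c>0$ and $N\in\NN$.
\item \emph{Dimension}~\cite{dries96}.
Linear projections and closures of bounded subanalytic sets are subanalytic and have no larger dimension.
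If all fibers of a projection of such a set have dimension at most $d$, then its dimension exceeds that of its image by at most $d$.
A bounded subanalytic subset of $\RR^l$ has dimension less than $l$ if and only if it has empty interior, and it is then a null set.
\end{enumerate}

The following lemma is a version of the universal nonsingular controls of~\cite{sontag92,coron92}.
We need one step function that works for all nominal inputs, all small stepsizes and all amplitudes, and we give a direct proof.

\begin{lemma}[universal dither]\label{lem:dither}
Let Assumption~\ref{as:analytic} and condition~(A) hold.
There are $\tau_1>0$ and $K_0\in\NN$ such that, for every power of two $K\geq K_0$ and every $\omega\in\Omega_K$ outside a closed null set, the Gramian $\Gamma(\alpha\omega)$ from~\eqref{eq:gramian} is positive definite whenever
\begin{equation}\label{eq:parameters}
z_0\in\Kcal,\quad G(z_0)\neq0,\quad\ubar\in\Ucal,\quad0<\tau\leq\tau_1,\quad0<\alpha\leq1.
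\end{equation}
\end{lemma}

\begin{proof}
We divide $[0,1]$ into more blocks than there are parameters in~\eqref{eq:parameters}, and show that a singular Gramian imposes one condition on $\omega$ in each block.

Let $\Kcal'$ and $\Kcal''$ be the balls obtained from $\Kcal$ by increasing the radius by $1$ and by~$2$.
Write
\begin{equation*}
V_v(\theta,x)=G(x)\big(w_\circ(\theta,x)+v(\theta)\big),
\qquad
w_\circ(\theta,x):=\big(1,\ \ubar(\theta)-\eta a(x,\ubar(\theta))\big).
\end{equation*}
Choose $R_0$ such that $|w_\circ|\leq R_0-2$ for all $x\in\Kcal''$, $\ubar\in\Ucal$ and $\eta\in[0,1]$.
Choose $\tau_1\leq1$ so small that, for $\tau\leq\tau_1$ and $\norm{v}_\infty\leq R_0$, solutions of $x'=\tau V_v(\theta,x)$ starting in $\Kcal'$ move by less than $1$ during $[0,1]$.

Let $L>n+m\nu+2$ be a power of two, and let $I_j:=[\frac{j-1}{L},\frac jL]$.
Denote by $D_j(z,\ubar,\tau,v)$ the determinant of the Gramian defined as in~\eqref{eq:gramian}, but on $I_j$ and for the solution that starts from $z\in\Kcal'$ at the left endpoint.
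We call $v$ \emph{dyadic} if it is a step function on a partition of $I_j$ into equal parts whose number is a power of two.
For a fixed partition, $D_j$ is analytic in $(z,\ubar,\tau)$ and the values of $v$, in a neighborhood of the compact set where $z\in\Kcal'$, $\ubar\in\Ucal$, $0\leq\tau\leq\tau_1$ and $\norm{v}_\infty\leq R_0$.

\paragraph{One block and one parameter value}
Fix $z\in\Kcal'$ with $G(z)\neq0$, $\ubar\in\Ucal$ and $0<\tau\leq\tau_1$.
Consider the driftless system $x'=\tau G(x)w$ on $I_j$.
Split $I_j$ into $n$ equal parts, and on the $i$-th part let $w$ select the column $X_i$ from~(T1) with amplitude $nLt_i/\tau$.
For small $\delta$, we obtain a control with $\norm{w}_\infty\leq1$ at which the endpoint map is a submersion, and whose state $x$ stays in $\Kcal''$.
So the linearization along $(x,w)$ is controllable on $I_j$.

Put $v:=w-w_\circ(\cdot,x)$.
Then $\norm{v}_\infty\leq R_0-1$, and $x$ solves $x'=\tau V_v(\theta,x)$.
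The linearization of this equation differs from the previous one only by the linear state feedback $\partial_xw_\circ$.
It is therefore controllable as well, that is, $D_j(z,\ubar,\tau,v)\neq0$.
The averages of $v$ over dyadic subintervals obey the same bound and converge to $v$ in $L^1$.
By Gr\"onwall's lemma, the corresponding states, transition matrices and Gramians converge.
Hence $D_j(z,\ubar,\tau,v)\neq0$ for some dyadic $v$ with $\norm{v}_\infty<R_0$.

\paragraph{A uniform partition}
Consider the functions $D_j(\cdot,\cdot,\cdot,v)$ for all dyadic $v$ with $\norm{v}_\infty<R_0$, as germs along $\Kcal'\times\Ucal\times[0,\tau_1]$.
By~(T3), finitely many of them generate the same ideal and thus have the same common zeros.
Choose a power of two $K_0\geq L$ such that, for every $j$, these finitely many $v$ are constant on $K_0/L$ equal parts of $I_j$.

Let $K\geq K_0$ be a power of two.
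The step functions on $K/L$ equal parts of $I_j$ with $\norm{v}_\infty<R_0$ form a convex open subset of $\RR^l$, where $l:=(1+m)K/L$.
For every $(z,\ubar,\tau)$ as in the previous paragraph, the analytic function $v\mapsto D_j(z,\ubar,\tau,v)$ is not identically zero on this set.
Its zero set therefore has empty interior.

\paragraph{Counting dimensions}
Let $\Bcal_0$ be the set of parameters $\pi=(z_0,\ubar,\tau,\alpha)$ satisfying~\eqref{eq:parameters}, so that $\dim\Bcal_0<L$.
Write $\omega=(\omega^1,\dots,\omega^L)$ with $\omega^j:=\omega|_{I_j}$.
The state $\xi_j:=x_{\alpha\omega}(\frac{j-1}{L})$ lies in $\Kcal'$ and depends only on $\pi$ and $\omega^1,\dots,\omega^{j-1}$.
Moreover, $G(\xi_j)\neq0$, since zeros of $G$ are stationary for every $v$ and solutions are unique.

Let $\Bcal_j$ be the set of $(\pi,\omega^1,\dots,\omega^j)$ with $\pi\in\Bcal_0$ and
\begin{equation*}
D_i(\xi_i,\ubar,\tau,\alpha\omega^i)=0\qquad\text{for }i=1,\dots,j.
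\end{equation*}
These sets are bounded and semianalytic.
Since $\alpha>0$, every fiber of the projection $\Bcal_j\to\Bcal_{j-1}$ has empty interior in $\RR^l$.
By~(T5),
\begin{equation*}
\dim\Bcal_L\leq\dim\Bcal_0+L(l-1)<Ll=\dim\Omega_K.
\end{equation*}
Hence the closure of the projection of $\Bcal_L$ to $\Omega_K$ is a null set.

If $\omega$ lies outside this set, then for every $\pi\in\Bcal_0$ the Gramian $\Gamma_j$ of some block is positive definite.
It follows that
\begin{equation*}
\Gamma(\alpha\omega)\succeq\Phi_{\alpha\omega}(1,\tfrac jL)\,\Gamma_j\,\Phi_{\alpha\omega}(1,\tfrac jL)\tp\succ0.\qedhere
\end{equation*}
\end{proof}

\end{document}
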